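# The Intuitionistic Logic of Jordan Curves Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linker gave a sequent calculus for intuitionistic Euler-Venn diagrams that is complete for Heyting algebras. We interpret the same diagrams in the open sets of the plane, and require each contour to denote the inside of a Jordan curve. We prove that validity then becomes $\Pi^1_1$-complete, already for compound diagrams over one fixed finite set of contours. Hence no effective calculus is sound and complete for this semantics. The same holds for tame open balls in every dimension above two. In contrast, validity is PSPACE-complete for smooth plane curves, and Linker's calculus is complete if contours may denote arbitrary simply connected plane domains.

## 1 Introduction

Logics of Euler-Venn diagrams are usually studied through an abstract syntax, which records contours and zones and forgets the curves. For classical propositional validity nothing is lost, since for every $n$ there are $n$ closed curves that display all $2^n$ zones [19]. Linker [9] gave the abstract diagrams an intuitionistic semantics in Heyting algebras, together with a sound and complete sequent calculus. The open subsets of the page form a Heyting algebra, and the inside of a closed curve is one of them. So every drawing is a model in Linker's sense, and we may ask whether the calculus describes these models.

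Consider the pure Euler diagram with contours $a,b,c$ in which two zones are missing: the one inside $a$ only, and the one inside all three contours. In formulas, the following sequent has this diagram as its antecedent:
$$(a\to b\vee c)\wedge\neg(a\wedge b\wedge c)\ \Rightarrow\ a\to b,\ a\to c. \tag{1}$$
It is not provable, since it fails at $0\in\mathbb R$ for $b=(-\infty,0)$, $c=(0,\infty)$ and $a=b\cup c$. However, no drawing refutes it. A point satisfying the antecedent has a neighbourhood $N$ such that $N\cap a$ is connected or empty, and is partitioned by the open sets $b$ and $c$. Thus $N\cap a$ lies within one of them.

One might hope to close this gap by adding rules. In this paper we show that this is impossible. Our results are summarised below.

| Contours denote | Valid sequents |
|---|---|
| simply connected plane domains | exactly those of Linker's calculus (Proposition 1) |
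| insides of smooth Jordan curves | PSPACE-complete (Theorem 1) |
| insides of arbitrary Jordan curves | $\Pi^1_1$-complete for a fixed finite set of contours (Theorem 2) |
| tame open balls in $\mathbb R^d$, $d\ge3$ | $\Pi^1_1$-complete for a finite set of contours depending only on $d$ (Theorem 3) |

Throughout, different curves may share arcs and may meet infinitely often. The main result is Theorem 2. It needs no exotic curves: it suffices to allow curves that are polygonal away from countably many points.

*Related Work.* Tarski [18] and McKinsey and Tarski [11] proved that intuitionistic logic and S4 are complete for Euclidean spaces under unrestricted valuations. Later work restricts valuations to algebras of simple sets, such as finite unions of intervals [1] or polyhedra [3]. Jordan domains do not form such an algebra, and their logic is not closed under substitution. Lemon and Pratt [8] pointed out that planarity restricts what Euler diagrams can represent. Satisfiability of RCC8 constraints by plane discs is nevertheless in NP [16].

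The closest work is that of Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [6]. They prove that satisfiability of Boolean constraints with a connectedness predicate is r.e.-hard in the plane, and we owe them the idea that connectedness and planarity can force a computation. Their language makes global assertions, and has only finitely many inequivalent formulas in a fixed set of variables. Ours has no predicates and no universal modality, so a formula sees only an arbitrarily small neighbourhood of a point. Lutz and Wolter [10] obtain high undecidability for logics whose modalities range over regions. Another semantically defined extension of intuitionistic logic, Medvedev's logic, was recently shown to be undecidable [2, 14]. Its complement is recursively enumerable.

Our proof also uses three standard devices: the simulation of machines by tiles, the use of recurrence to obtain $\Sigma^1_1$-hardness [5], and the Rieger-Nishimura ladder [13].

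*Structure of the paper.* Section 2 recalls the topological semantics. In Sect. 3 we define drawings, and treat simply connected domains and smooth curves. Section 4 shows how nested contours define polygons. In Sect. 5 we describe a machine whose runs are made of polygons, and in Sect. 6 we combine the two to prove the main theorem. Section 7 deals with higher dimensions, and Sect. 8 concludes.

## 2 Intuitionistic Logic and Topology

The open subsets of a space $X$ form a Heyting algebra, with $O\to O'=\operatorname{int}((X\setminus O)\cup O')$. A *valuation* $\nu$ on $X$ maps variables to open sets, and extends to formulas built from $\bot,\wedge,\vee,\to$. A sequent $\Gamma\Rightarrow\Delta$ *fails at* $x$ if $x$ lies in the value of every member of $\Gamma$ and of no member of $\Delta$. It *holds* under $\nu$ if it fails nowhere. We identify a formula $\varphi$ with the sequent $\Rightarrow\varphi$. Failure at $x$ is invariant under homeomorphisms, and depends only on the restriction of $\nu$ to a neighbourhood of $x$.

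We use two classical facts [11, 18]. A sequent is valid in all Heyting algebras if, and only if, it holds under all valuations on $\mathbb R$. A modal formula is S4-satisfiable if, and only if, it is satisfiable in $\mathbb R$, with $\Box$ read as interior.

**Definition 1 (Terms and Conditions).** A *term* is built from variables by union, intersection, complement and interior. In particular, terms may use the closure $\overline T$ and the boundary $\partial T$. A *condition* is an inclusion $T\subseteq T'$ between terms. It *holds in* $U$ if $\nu(T)\cap U\subseteq\nu(T')$.

An equation abbreviates two conditions. We usually write $T$ for $\nu(T)$.

**Lemma 1.** *For each term $T$ we can compute a formula $[T]$ in the same variables whose value is always $\operatorname{int}T$.*

*Proof.* Write a Boolean combination of values of formulas in conjunctive normal form. Its interior is then the value of a conjunction of formulas $\bigwedge_i\varphi_i\to\bigvee_j\psi_j$, one for each clause. By induction, every term is such a Boolean combination. ∎

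The *formula of* the condition $T\subseteq T'$ is $[(X\setminus T)\cup T']$. It is true at $x$ exactly if the condition holds in some neighbourhood of $x$.

**Lemma 2 (Relativisation).** *Let $\varphi^\pi$ arise from $\varphi$ by replacing $\bot$ with the formula $\pi$, and each variable $c$ with $\pi\vee c$. Let $Y=X\setminus\nu(\pi)$. Then $\varphi^\pi$ fails at $x$ if, and only if, $x\in Y$ and $\varphi$ fails at $x$ in the subspace $Y$ under $c\mapsto\nu(c)\cap Y$.*

*Proof.* The open sets containing $\nu(\pi)$ are closed under $\cap,\cup,\to$. The map $O\mapsto O\cap Y$ is an isomorphism from them onto the open sets of $Y$. ∎

## 3 Drawn Euler-Venn Diagrams

In [9], contours are propositional variables, and compound diagrams are built from unitary ones by $\wedge,\vee,\to$. Each diagram has a canonical formula with the same value under every valuation. For example, a missing zone contributes the implication from the conjunction of the contours containing it to the disjunction of the others. Conversely, a formula becomes an equivalent compound diagram when each variable is replaced by a single shaded contour. We therefore work with formulas, and measure input size on formulas. Linker's calculus proves exactly the sequents that are valid in all Heyting algebras.

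**Definition 2 (Drawing).** A *tame open ball* in $\mathbb R^d$ is the image of the open unit ball under a homeomorphism of $\mathbb R^d$. A *drawing* in $\mathbb R^d$ is a valuation whose values on contours are tame open balls. A plane drawing is *smooth* if its boundary curves are $C^1$-embedded circles. It is *almost polygonal* if each curve is locally a polygonal line outside a countable closed set.

By the Schoenflies theorem, the tame open balls of the plane are the Jordan domains. A family of sets is *null* if, for each $\varepsilon>0$, only finitely many members have diameter above $\varepsilon$. It *accumulates* at $y$ if every neighbourhood of $y$ meets infinitely many members. We use the following standard properties of a Jordan domain $A$ (see [12] for the plane topology we need).

- **(J1)** Each point of $\partial A$ has arbitrarily small open neighbourhoods $N$ such that $N\cap A$ and $N\setminus\overline A$ are connected, and the closure of each contains $N\cap\partial A$.
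- **(J2)** An open arc $\alpha\subseteq A$ with two distinct endpoints on $\partial A$ divides $A$ into two Jordan domains. Each is bounded by $\alpha$ and one of the two arcs of $\partial A$ between these endpoints.
- **(J3)** Pairwise disjoint subarcs of $\partial A$ form a null family.

*Simply Connected Domains.* If boundaries need not be curves, a single picture refutes all unprovable sequents.

**Proposition 1.** *There is a valuation by bounded simply connected plane domains under which exactly the provable sequents hold.*

*Proof.* Reserve pairwise disjoint open subintervals of $(0,1)$, one for each unprovable sequent, and choose a refuting valuation on each. Let $O_c$ be the union of the values of $c$. The comb
$$\nu(c)=\big((0,1)\times(-1,0)\big)\cup\big(O_c\times(-1,1)\big)$$
is open and contractible. Within $(0,1)^2$, the value of any formula is the product of its value under $c\mapsto O_c$ with $(0,1)$. Hence every unprovable sequent fails. The provable ones hold by soundness. ∎

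*Smooth Drawings.* Sequent (1) shows that the calculus is incomplete for smooth drawings. Still, their logic has the same complexity as intuitionistic logic.

**Theorem 1.** *Validity in all smooth plane drawings is PSPACE-complete.*

*Proof.* In a *graph valuation*, each contour $c_i$, $1\le i\le n$, denotes the open region above or below the graph of a continuous function $f_i\colon\mathbb R\to\mathbb R$. Near any point, a smooth drawing agrees with a graph valuation, if we choose the vertical direction transversal to the curves through that point. Conversely, a graph valuation with smooth $f_i$ agrees with a smooth drawing near any given point.

Put $O_{ij}=\{t\mid f_i(t)<f_j(t)\}$. Over each $t$, the graphs cut the vertical line into points and open intervals, which we call *positions*. Position $(i,0)$ is the point on the graph of $f_i$, and $(i,+)$ and $(i,-)$ are the adjacent intervals. Off the graphs, all contours are locally constant, so formulas are evaluated classically. Let $V^{i,e}_\psi$ be the set of $t$ such that $\psi$ is true in position $(i,e)$ over $t$.

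For a contour $c_j$, this set is $O_{ij}$, $O_{ji}$ or one of their complements. The recursion for the connectives is Boolean, except that
$$V^{i,0}_{\psi\to\chi}=\bigcap_j\Big(O_{ij}\cup O_{ji}\cup\operatorname{int}\bigcap_{e\in\{-,0,+\}}\big((\mathbb R\setminus V^{j,e}_\psi)\cup V^{j,e}_\chi\big)\Big).$$
Indeed, $(t,f_i(t))$ has a neighbourhood base of rectangles that are crossed from left to right by the graphs through this point, and missed by the others. The positions meeting such a rectangle are exactly the positions $(j,e)$ over its base with $f_j(t)=f_i(t)$.

Thus failure depends only on the choices of "above" or "below" and on the sets $O_{ij}$. These sets are open and define a strict weak order at each $t$. Every family with these two properties comes from smooth functions. To see this, choose for each $S\subseteq\{1,\dots,n\}$ a smooth $g_S\ge0$ that is positive exactly on $\bigcap_{i\notin S,\,j\in S}O_{ij}$, and set $f_j=\sum_{S\ni j}g_S$.

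Now introduce modal variables for the sets $O_{ij}$, and for the sets $V^{i,e}_\psi$ where $\psi$ is a subformula of the sequent. A modal formula of polynomial size states that some position refutes the sequent, and that openness, the order axioms and the recursion hold in a neighbourhood. Open intervals are homeomorphic to $\mathbb R$. So the sequent fails in a smooth drawing exactly if this formula is S4-satisfiable for some choice of sides. This is decidable in PSPACE [7].

For hardness, we reduce from intuitionistic validity [17]. Given $\varphi$, take a new contour $c_0$ and let $\pi=c_0\vee\neg c_0$. In $\varphi^\pi$, substitute $c_i\vee\neg c_i$ for each variable $c_i$ of $\varphi$. If $\varphi$ is valid, the result holds in every drawing by Lemma 2. Otherwise $\varphi$ fails on $\mathbb R$ for some open sets $O_i$. Take $f_0=0$ and smooth $f_i\ge0$ that are positive exactly on $O_i$. Then $\pi$ fails exactly on the axis, and the trace of $c_i\vee\neg c_i$ on the axis is $O_i$. By Lemma 2, the resulting formula fails. ∎

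## 4 Faces

The region between two nested Jordan curves that touch falls into lunes, each bounded by one arc of either curve. We require the same region to arise in this way from several pairs of curves. This forces its components to be polygons with exactly one side for each pair.

Fix a plane drawing of finitely many contours, a point $x$, and an open disc $U$ centred at $x$ that contains none of the curves entirely. Choose a strictly smaller concentric open disc $U_0$ such that the part of each curve in $U_0$, if any, lies on a single compact subarc within $U$. This is possible, since the complement in a curve of a small open subarc around $x$ has positive distance from $x$.

**Lemma 3 (Lunes).** *Let $A,B$ be contours such that $A\subseteq B$ holds in $U$. Let $\alpha$ be a component of $\partial A\cap B$ with $\overline\alpha\subseteq U_0$.*

1. *There is an open arc $\beta\subseteq\partial B\setminus\overline A$ such that $\overline\alpha\cup\beta$ is a Jordan curve. Its inside $G(\alpha)$ is a component of $B\setminus\overline A$.*
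2. *Near each point of $\alpha\cup\beta$, the set $B\setminus\overline A$ agrees with $G(\alpha)$.*
3. *The domains $G(\alpha)$ form a null family.*

*Proof.* Since $\partial A\not\subseteq U$, the set $\alpha$ is an open arc with two distinct endpoints. They lie in $\overline B\setminus B=\partial B$. Let $\beta$ be the open arc between them on the chosen subarc of $\partial B$. By (J2), $\alpha$ divides $B$ into Jordan domains $G$ and $G'$, where $\partial G=\overline\alpha\cup\beta$. Since $U$ is a disc, $\overline G\subseteq U$. Moreover, $G\cup\beta=\overline B\setminus\overline{G'}$.

Let $\rho=\partial A\setminus\overline\alpha$. The set $\rho\cap\overline G=\rho\cap(G\cup\beta)$ is closed in $\rho$. Because $\rho\cap U\subseteq\overline B$, it equals $\rho\cap(U\setminus\overline{G'})$, and so it is also open in $\rho$. As $\rho$ is connected and leaves $U$, this set is empty.

Hence the connected set $G\cup\beta$ misses $\partial A$. Since $\beta$ misses $B$, it misses $A$, and therefore $G\cup\beta$ misses $\overline A$. The boundary of $G$ misses $B\setminus\overline A$, so $G$ is a component of this set. This proves (1).

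Near a point of $\beta$, the sets $B$ and $G$ agree. At a point of $\alpha$, take $N\subseteq B$ as in (J1) for $A$. Then $N\setminus\overline A$ is connected and meets $G$, so it lies in $G$. This proves (2).

Finally, the arcs $\alpha$ form a null family by (J3). On a compact arc, close points bound small subarcs. So the arcs $\beta$ form a null family too, and (3) follows. ∎

**Definition 3 (Types and Faces).** A *type* $t$ is a cyclically ordered finite set of at least four *sides*. Each side $s$ has two contours $A_s,B_s$ of its own. We put $S_s=\partial A_s\cap B_s$, and let $F_t$ be the term $B_s\setminus\overline{A_s}$ for one chosen side. For a term $Z$, the set $\mathrm{Face}(t,Z)$ consists of the following conditions, for all distinct sides $s,s'$ of $t$.

- **(F1)** $A_s\subseteq B_s$ and $B_s\setminus\overline{A_s}=F_t$.
- **(F2)** $Z\subseteq\partial A_s\cap\partial B_s$.
- **(F3)** $S_s\cap S_{s'}=\emptyset$, and $\partial F_t\subseteq\bigcup_r\overline{S_r}$, where $r$ ranges over the sides of $t$.
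- **(F4)** $\overline{S_s}\cap\overline{S_{s'}}\subseteq Z$ if $s$ and $s'$ are not adjacent.

A *face* of type $t$ is a component $G$ of $F_t$ with $\overline G\subseteq U_0$. We write $G_s=\partial G\cap S_s$.

Faces will accumulate at points of $Z$, where we cannot prescribe how they fit together. It is therefore essential that no single face touches $Z$.

**Lemma 4 (Faces).** *Suppose that $\mathrm{Face}(t,Z)$ holds in $U$.*

1. *Each face $G$ of type $t$ is a Jordan domain, and $\overline G\cap Z=\emptyset$. Each $G_s$ is an open arc, and the closures of these arcs make up $\partial G$ in the cyclic order of $t$.*
2. *In some neighbourhood of $\overline G$ we have $F_t=G$ and $S_s=G_s$ for all $s$. In particular, distinct faces of type $t$ have disjoint closures.*
3. *The points at which the faces of type $t$ accumulate form a compact, totally disconnected subset of $Z$.*

*Proof.* Fix a side $s$. By (F1), $G$ is a component of $B_s\setminus\overline{A_s}$, so $\partial G\subseteq\partial B_s\cup S_s$. If $G_s$ were empty, $G$ would be open and closed in $B_s$. This is impossible, as $\partial B_s\not\subseteq U$.

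The set $G_s$ is closed in $S_s$, and by (J1) it is open in $S_s$. So it contains a component $\alpha$ of $S_s$, and $\overline\alpha\subseteq U_0$. Lemma 3(2) gives $G=G(\alpha)$. Hence $G_s=\alpha$, and $\partial G=\overline{G_s}\cup\beta_s$ for an open arc $\beta_s$ missing $\overline{A_s}$.

By (F3), the arcs $G_s$ are disjoint. A point $y\in\partial G$ is thus an endpoint of at most two of them, and so $y\in G_s\cup\beta_s$ for some side $s$. For this side, $y\notin\partial A_s\cap\partial B_s$, whence $y\notin Z$. By Lemma 3(2), $F_t$ agrees with $G$ near $y$. Also, $G\subseteq B_s$ misses $Z$.

We obtain an open neighbourhood of $\overline G$ within $U$ in which $F_t=G$. By (J1), the points of $S_s$ in this neighbourhood lie on $\partial F_t$, and hence in $G_s$. This proves (2). Now (F3) shows that the arcs $\overline{G_s}$ cover $\partial G$, and (F4) shows that only adjacent ones meet. This proves (1).

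The faces form a null family by Lemma 3(3). So a point at which they accumulate lies in $\overline{U_0}$ and in every $\overline{S_s}$. By (F4) it lies in $Z$, and by (F2) it lies in $\overline{S_s}\setminus S_s$. Since $S_s$ is open in the curve $\partial A_s$, the latter set is nowhere dense in that curve, and hence totally disconnected. ∎

The next lemma provides a converse. It is a variant of the Denjoy-Riesz construction of an arc through a totally disconnected set. By a *polygon* we mean a closed polygonal disc.

**Lemma 5 (Drawing Faces).** *Let $K$ be a nonempty, countable, compact subset of the horizontal axis. Let $\mathcal G$ be a family of pairwise disjoint polygons in the closed upper half-plane that miss $K$, such that each neighbourhood of $K$ contains all but finitely many of them. For each $G\in\mathcal G$, let $\alpha_G\subseteq\partial G$ be an open arc with distinct endpoints. Then there are almost polygonal Jordan domains $A\subseteq B$ with*
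$$B\setminus\overline A=\bigcup_G\operatorname{int}G,\qquad \partial A\cap B=\bigcup_G\alpha_G,\qquad \overline A\cap G=\overline{\alpha_G},\qquad K\subseteq\partial A\cap\partial B.$$

*Proof.* Let $M$ be the part of a large open rectangle that lies below the graph of $t\mapsto-\operatorname{dist}(t,K)$, where the graph crosses the rectangle from left to right. Each $G$ has positive distance from $\overline M$ and from the union of the other polygons. So we can choose pairwise disjoint polygons $G^+$ missing $\overline M$, with $G\subseteq\operatorname{int}G^+$, such that each neighbourhood of $K$ still contains almost all of them. They form a null family, since $K$ is compact and totally disconnected.

Choose points in the sets $\operatorname{int}G$ with distinct abscissae outside $K$. These abscissae accumulate only in $K$. Hence there are closed axis-parallel rectangles $R_G\subseteq\operatorname{int}G$ whose projections to the axis are pairwise disjoint and miss $K$.

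Extend $M$ by a vertical column of the width of $R_G$, for each $G$. Let $A_0$ be the result if the columns end at the bottom sides of the rectangles, and $B_0$ the result if they end at the top sides. The columns are disjoint, form a null family and accumulate only in $K$. So $A_0$ and $B_0$ are almost polygonal Jordan domains, and they satisfy the claim for the rectangles and their bottom sides.

By the piecewise linear Schoenflies theorem, some piecewise linear homeomorphism of $G^+$ fixes $\partial G^+$, maps $R_G$ onto $G$, and maps the bottom side onto $\overline{\alpha_G}$. The supports are disjoint and form a null family, so these maps combine to a homeomorphism $h$ of the plane. It fixes $K$ and is locally piecewise linear elsewhere. Take $A=h(A_0)$ and $B=h(B_0)$. ∎

## 5 Splitting Systems

A fixed set of contours can describe only finitely many types of polygons. We therefore use a single machine, which guesses its own input and then displays the guess in the way its polygons accumulate.

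**Definition 4 (Splitting System).** A *splitting system* has disjoint finite sets of *letters*, *signals* and *terminals*, a start letter $a_0$, and finitely many *rules* $(p,a,q,w)$. Here $a$ is a letter, each of $p$ and $q$ is a signal or a terminal, and $w$ is a word of letters and terminals containing at least one letter.

A *step* on a word $a_1\dots a_n$ of letters is a sequence of rules $(p_{j-1},a_j,p_j,w_j)$, $1\le j\le n$, where $p_0,p_n$ are terminals and the other $p_j$ are signals. Its *successors* are the maximal blocks of letters in $w_1\dots w_n$. A *run* is an ordered tree of words with root $a_0$, in which every node carries a step and has the successors of this step as its children.

The system is *proper* if the following holds for every word $a_1\dots a_n$ reachable from $a_0$ and every rule $(p,a_j,q,w)$: the label $p$ is a terminal exactly if $j=1$, and $q$ is a terminal exactly if $j=n$.

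Every node of a run has a child, so all branches are infinite.

*The Picture of a Run.* Assign a closed interval $I_v$ of the horizontal axis to each node $v$. The root gets $[0,1]$. The children of $v$ get disjoint intervals in the interior of $I_v$, from left to right, each at most half as long as $I_v$. Above $I_v$, erect the right isosceles triangle with hypotenuse $I_v$, and call its two upper sides the *tent* of $v$. Distinct tents are disjoint. Divide the tent into edges that spell the word $a_1\dots a_n$ of $v$ from left to right.

Let $R_v$ be the polygon between the tent of $v$ and the tents of its children. Its lower boundary consists of the children's tents and of segments of the axis. Divide these segments into *terminal edges*, so that the lower boundary spells $p_0w_1\dots w_np_n$. For $1\le j<n$, join the end of $a_j$ to the end of $w_j$ by a polygonal *signal edge* through $R_v$, labelled $p_j$, keeping these edges disjoint.

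This cuts $R_v$ into $n$ *tiles*. The $j$-th tile has a top side labelled $a_j$, a left side labelled $p_{j-1}$, a right side labelled $p_j$, and bottom sides spelling $w_j$. The left side of the first tile and the right side of the last tile lie on the axis.

Each branch determines a point $\bigcap_v I_v$. These points form a compact set $K$, which is the complement in $[0,1]$ of the closed terminal edges. Our terminals will be $0,1,2,\ast,\#$. For $m\in\{0,1,2,\ast\}$, let $X_m$ be the set of points of $K$ in the closure of the union of the edges labelled $m$. For $n\ge0$, define
$$X_{n+3}=\overline{(X_n\cap X_{n+1})\setminus X_{n+2}}. \tag{2}$$
A run *displays* $k$ if $X_\ast\subseteq(X_k\cap X_{k+1})\setminus X_{k+2}$.

**Lemma 6.** *There is a proper splitting system such that every run has countably many branches, and the set $H$ of numbers displayed by some run is $\Sigma^1_1$-complete.*

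*Proof.* Fix a uniformly computable sequence of trees $\mathcal T_k\subseteq\mathbb N^{<\omega}$ for which the existence of an infinite branch is $\Sigma^1_1$-complete [15]. Consider a nondeterministic one-tape Turing machine that can spawn new processes, and that behaves as follows.

- The *main process* guesses $k$. It then guesses the entries of a branch of $\mathcal T_k$ one by one, and tests each initial segment for membership. It gets stuck if a test fails. After each successful test, it spawns one process of each rank $0,\dots,k+1$.
- A process of *rank* $n$ loops forever. In each round, it spawns one process of each rank $0,\dots,n-2$.

A configuration is a word $\triangleright_m u\,\triangleleft$, where one letter of $u$ carries the head and the state. The index $m$ is $\ast$ for the main process, $n$ for a process of rank $n\le2$, and $\#$ otherwise. The start rule has labels $\#$ on both sides and produces the initial configuration. The rule for $\triangleright_m$ reproduces this letter and has left label $m$. The rule for $\triangleleft$ has right label $\#$ and output $\sqcup\,\triangleleft$, where $\sqcup$ is a blank. The head never enters an end marker.

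The other rules simulate the machine in the usual way. A signal is either idle, or gives the new state and the direction of a head that crosses between two squares. To spawn a process, the machine writes a separator and the new input to the right of its own data. It then returns to the separator and applies a rule with output $b\sqcup\triangleleft\ \#\ \triangleright_m b'$. Here $b$ and $b'$ are blank squares carrying the heads of the old and the new process. This system is proper. A stuck configuration has no step, and so does not occur in a run.

Ranks decrease under spawning, so every branch of a run eventually follows a single process. Hence $K$ is countable, with one point for each process. If $v$ is a node of a process, then $I_v$ is a neighbourhood of its point. It contains only points and edges of this process and of the descendants it spawns from $v$ onwards.

Give the main process rank $k+3$ if it guesses $k$ and passes infinitely many tests. Otherwise, it spawns only finitely often, and we give it no rank. In this case its point is isolated in $K$ and lies in none of $X_0,X_1,X_2$. A point of rank $n$ is a limit of points of each rank at most $n-2$, and it has a neighbourhood in which all other points of $K$ have such ranks.

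We claim that $X_n$ consists of the points whose rank is $n$ or at least $n+2$. For $n\le2$ this holds because the edges labelled $n$ are produced exactly by the processes of rank $n$, one in each step. If it holds for $n$, $n+1$ and $n+2$, then $(X_n\cap X_{n+1})\setminus X_{n+2}$ is the set of points of rank $n+3$. Its closure adds exactly the points of rank at least $n+5$. This proves the claim.

The set $X_\ast$ consists of the point of the main process. So a run displays $k$ exactly if its main process has rank $k+3$. Such a run exists if, and only if, $\mathcal T_k$ has an infinite branch. ∎

## 6 Incompleteness in the Plane

Fix the system of Lemma 6. A *colour* is an element of $\{0,1\}^2$. A *tile type* consists of a rule $(p,a,q,w)$ and a colouring of the sides of the corresponding tile. In cyclic order, these $|w|+3\ge4$ labelled sides are the top, the right side, the bottom sides from right to left, and the left side. Top and bottom sides are directed from left to right. Left and right sides are directed away from the top.

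There is one further type, the *frame type* $f$, with four sides. One of them, the *roof* $r$, is directed and has label $a_0$ and colour $(0,1)$. Different types have different sides. The contours $A_s,B_s$ of all these sides form our fixed finite set of contours.

Let $Z$ be the intersection of the terms $\partial A_s\cap\partial B_s$ over all sides of all tile types. Let $Z_f$ be the same intersection over the sides of $f$. If $s$ is a directed side and $s'$ is its neighbour at its initial corner, put
$$P_s=(\overline{S_s}\cap\overline{S_{s'}})\setminus Z,$$
with $Z_f$ in place of $Z$ if $s=r$.

A *source* is the roof or a bottom side labelled by a letter. A source *matches* the top sides with the same label and colour. A right side labelled by a signal *matches* the left sides with the same label and colour. We impose the following conditions.

- **(C1)** $\mathrm{Face}(f,Z_f)$, and for each tile type $t$ both $\mathrm{Face}(t,Z)$ and $F_t\subseteq F_f$.
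- **(C2)** $P_s\subseteq\bigcup\{P_{s'}\mid s\text{ matches }s'\}$ for each source $s$, and $P_s\cap P_{s'}=\emptyset$ for distinct sources $s,s'$.
- **(C3)** $P_s\cap P_{s'}=\emptyset$ if $s$ is a right side and $s'$ a left side, both are labelled by signals, and they do not match.
- **(C4)** $\overline{S_s}\cap\overline{S_{s'}}\cap\overline{S_s\mathbin\triangle S_{s'}}\subseteq Z$ if $s$ matches $s'$, where $\triangle$ is symmetric difference.
- **(C5)** $S_s\subseteq\partial F_f\setminus S_r$ and $S_s\cap\overline{S_{s'}}=\emptyset$ for all distinct sides $s,s'$ labelled by terminals.

For $m\in\{0,1,2,\ast\}$, let $\hat X_m$ be the term $Z\cap\overline{\bigcup\{S_s\mid s\text{ has label }m\}}$. Define the remaining terms $\hat X_n$ by the recursion (2). The only condition depending on $k$ is

- **(D$_k$)** $\hat X_\ast\setminus Z_f\subseteq(\hat X_k\cap\hat X_{k+1})\setminus\hat X_{k+2}$.

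Finally, let
$$W=Z_f\cap\overline{\overline{S_r}\setminus(S_r\cup Z_f)}.$$
The sequent $\sigma_k$ has the formulas of (C1)–(C5) and (D$_k$) as its antecedent, and $[\mathbb R^2\setminus W]$ as its succedent. It is computable from $k$. Since $W$ is closed, $\sigma_k$ fails at $x$ exactly if $x\in W$ and all the conditions hold in a neighbourhood of $x$.

**Lemma 7 (From Runs to Drawings).** *If $k\in H$, then $\sigma_k$ fails in an almost polygonal drawing.*

*Proof.* Take the picture of a run that displays $k$. For a node $v$ of depth $i$, give the $j$-th edge of its tent and the $j$-th signal edge of $R_v$ the colour $(i\bmod2,\ j\bmod2)$. Give terminal edges the colour $(0,0)$. Each tile now has a type.

Distinct polygons $R_v$ meet only for a parent and its child, and within $R_v$ only consecutive tiles meet. So distinct tiles of the same type are disjoint. Likewise, distinct non-terminal edges with the same label and colour are disjoint.

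Place a scaled copy of the picture over each interval $[4^{-n},2\cdot4^{-n}]$, $n\ge1$. The root triangles are the *frames*. The roof of a frame is its tent, and its other three sides subdivide its base. Let $K'$ consist of the origin and the copies of $K$. This set is compact and countable, it misses all tiles, and each of its neighbourhoods contains almost all tiles.

We apply Lemma 5 once for each side. For a side of a tile type we use $K'$ and the tiles of that type. For a side of $f$ we use the origin and the frames.

Then $F_t$ is the union of the interiors of the polygons of type $t$, and $S_s$ is the union of their open sides $s$. Taking the closure of $S_s$ adds the endpoints of these sides and the points where these polygons accumulate. We have $K'\subseteq Z$. On the other hand, $Z$ misses each tile, since each point of a tile lies outside one of its closed sides $s$, and hence outside $\overline{A_s}$. In the same way, $Z_f$ contains the origin and misses the frames. This gives (C1), and shows that $P_s$ is the set of initial points of the sides $s$.

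A letter edge is determined by its initial point. It is the top of a tile, and a source side of exactly one tile or frame. This gives (C2). A signal edge is also determined by its initial point, which gives (C3). Matching sides that meet are the same edge, and the edges are locally finite outside $K'$. This gives (C4). Each terminal edge belongs to one tile and lies in the base of a frame, and these edges meet only in endpoints. This gives (C5).

Apart from the origin, each $\hat X_m$ is the union of the copies of $X_m$, so (D$_k$) holds. The endpoints of the roofs converge to the origin, which therefore lies in $W$. ∎

**Lemma 8 (From Drawings to Runs).** *If $\sigma_k$ fails in some plane drawing, then $k\in H$.*

*Proof.* Let $\sigma_k$ fail at $x$. Choose $U$ and $U_0$ as in Sect. 4, such that all the conditions hold in $U$.

*Step 1: There is a face of type $f$.* Since $x\in W$, every open neighbourhood of $x$ contains infinitely many points of $\overline{S_r}\setminus S_r$. It therefore meets infinitely many components of $S_r$. By (J3), some sequence of distinct components converges to $x$. By Lemma 3, their lunes converge to $x$ as well. So one of these lunes is a face $E$ of type $f$.

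Let $N\subseteq U_0$ be an open neighbourhood of $\overline E$ as in Lemma 4(2), and let $\lambda$ be the closed arc $\partial E\setminus E_r$.

*Step 2: Cells.* A *cell* is a face of a tile type that is contained in $E$. For a tile type $t$, (C1) gives $F_t\cap N\subseteq E$ and $F_t\cap\partial E=\emptyset$. So $F_t\cap N$ is the union of the cells of type $t$. By Lemma 4(3), each point of $(N\cap\overline{F_t})\setminus Z$ lies in the closure of one such cell.

Let $s$ be a side of $t$. The set $S_s\cap N$ lies in $\overline{F_t}\setminus Z$, and so does $P_s\cap N$. By Lemma 4(1) and (2), $S_s\cap N$ is therefore the union of the arcs $G_s$ of the cells $G$ of type $t$, and $P_s\cap N$ is the set of their initial points.

Moreover, two matching sides of cells, or of $E$ and a cell, are equal whenever their closures meet. Indeed, a common point of the closures lies outside $Z$. By (C4) and Lemma 4(2), the two closed arcs agree near this point. So their intersection is open and closed in both.

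*Step 3: The run.* We construct a run, and assign to each node a directed path of source sides that spells its word. The root gets $E_r$.

Suppose a node has the path $e_1,\dots,e_n$. By (C2) and Step 2, we can choose cells $G^1,\dots,G^n$ such that the top of $G^j$ matches $e_j$ and has the same initial point. Then this top equals $e_j$ as a directed arc. For $j<n$, the right side of $G^j$ and the left side of $G^{j+1}$ start at the same point. They carry signals, since the system is proper. By (C3) they match, so they are equal.

Thus the rules of these cells form a step, and their bottom sides form a directed path spelling $w_1\dots w_n$. The maximal blocks of letter sides in this path are the paths of the children.

We obtain a run, and a map from the tiles of its picture to cells that preserves labels and incidences of edges and corners. This map is injective, by induction on depth. Suppose that two tiles have the same image. Their top edges then correspond to source sides with the same initial point. By (C2) and Lemma 4(2), these are the same side of the same face. If this face is $E$, both tiles are the root tile. Otherwise, the tiles directly above them coincide by the induction hypothesis. So the two top edges coincide, and hence so do the two tiles.

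*Step 4: The boundary of the run is $\lambda$.* By Lemma 4(3), the set $\Lambda$ of points at which cells accumulate lies in $Z$. It is a finite union of compact totally disconnected sets, and so it is itself compact and totally disconnected. For $\varepsilon>0$, cover $\Lambda$ by finitely many disjoint open sets of diameter below $\varepsilon$. By compactness of $\overline E$, their union contains the closures of all but finitely many cells.

Let $C_v$ be the union of the closed cells assigned to $v$ and its descendants. This set is connected. By injectivity, it uses none of the finitely many exceptional cells if $v$ is deep enough, and then its diameter is below $\varepsilon$. So along each branch, the sets $\overline{C_v}$ shrink to a single point of $\Lambda$.

Define $g\colon[0,1]\to\overline E$ as follows. A point of $K$ is mapped to the limit of its branch. A closed terminal edge is mapped homeomorphically onto the corresponding closed side, respecting endpoints. The map $g$ is continuous outside $K$, where the edges are locally finite. It is continuous at points of $K$, because $g(I_v)\subseteq\overline{C_v}$.

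Let $D$ be the union of the open terminal edges, which is dense in $[0,1]$. By (C5), $g(D)\subseteq\lambda$, so $g$ maps into $\lambda$. Since $g(0)$ and $g(1)$ are the two endpoints of the roof, $g$ maps onto $\lambda$.

If $d\in D$, the value $g(d)$ is taken only at $d$. For points of $K$, this follows from $g(K)\subseteq Z$. For points of other closed terminal edges, it follows from (C5), Lemma 4(2) and injectivity on tiles.

Now suppose $g(t)=g(t')$ with $t<t'$, and identify $\lambda$ with an interval. By the intermediate value theorem, every value of $g$ on $[t,t']$, except possibly the maximum and the minimum, is taken twice. This is impossible, as $D\cap[t,t']$ is infinite. Hence $g$ is a homeomorphism onto $\lambda$.

*Step 5: The run displays $k$.* Closed cells miss $Z$, so $Z\cap\lambda=g(K)$. A terminal side of an arbitrary cell is an open arc in $\lambda$ by (C5), so it meets the dense set $g(D)$. By (C5) and Lemma 4(2), it is one of the terminal sides of our run, with the same label.

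Step 2 now gives $\hat X_m\cap N=g(X_m)$ for $m\in\{0,1,2,\ast\}$. Since $N$ is open and $g$ is a homeomorphism onto a compact subset of $N$, the recursion (2) extends this equation to all $X_n$. Finally, $\lambda$ misses $Z_f$ by Lemma 4(1). So (D$_k$) implies that the run displays $k$. ∎

**Lemma 9 (Upper Bound).** *For each $d$, the set of sequents that hold in all drawings in $\mathbb R^d$ is $\Pi^1_1$.*

*Proof.* A drawing of the contours of a sequent is given by finitely many homeomorphisms. We code these and their inverses by their values at rational points. Being such a code is an arithmetical property of an element of $\mathbb N^{\mathbb N}$.

For an open set $O$, let $q(O)$ be the set of closed rational cubes contained in $O$. For a contour, this set is arithmetical in the code. We have $q(O\cap O')=q(O)\cap q(O')$. A cube is in $q(O\cup O')$ exactly if it is covered by finitely many cubes from $q(O)\cup q(O')$. It is in $q(O\to O')$ exactly if it lies in the interior of a rational cube all of whose subcubes from $q(O)$ belong to $q(O')$.

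So it is arithmetical in the code that a given finite sequence of sets lists $q(\nu(\psi))$ for all subformulas $\psi$. A sequent $\Gamma\Rightarrow\Delta$ is valid if, and only if, $q(\nu(\bigwedge\Gamma))\subseteq q(\nu(\bigvee\Delta))$ for all codes and all such sequences. This is a $\Pi^1_1$ statement. ∎

By Lemmas 7 and 8, the map $k\mapsto\sigma_k$ reduces the complement of $H$ to validity. Together with Lemmas 6 and 9, this gives our main result.

**Theorem 2 (Incompleteness).** *There is a finite set $L$ of contours such that the set of sequents over $L$ that hold in all plane drawings is $\Pi^1_1$-complete. Validity of sequents over $L$ is $\Pi^1_1$-hard for every class of plane drawings that contains the almost polygonal ones.*

**Corollary 1.** *No calculus with a recursively enumerable, or even arithmetical, set of provable sequents is sound and complete for plane drawings.*

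## 7 Higher Dimensions

Additional dimensions do not help, because formulas can cut a surface out of $\mathbb R^d$.

We use Borel-Moore homology with coefficients in $\mathbb Z/2$ [4, Chap. V]. For a closed subset $X$ of an open set $U\subseteq\mathbb R^d$, let $\mathcal H_p(X)$ be its local homology sheaf, extended by zero to $U$. For two such subsets there is an exact Mayer-Vietoris sequence
$$\cdots\to\mathcal H_p(X\cap X')\to\mathcal H_p(X)\oplus\mathcal H_p(X')\to\mathcal H_p(X\cup X')\to\mathcal H_{p-1}(X\cap X')\to\cdots.$$
The set $X$ is a *homology $n$-manifold* if $\mathcal H_p(X)=0$ for $p\ne n$, and $\mathcal H_n(X)$ is locally constant on $X$ with stalk $\mathbb Z/2$. We need the following theorem, which goes back to Wilder: a second countable homology $n$-manifold with $n\le2$ is a topological $n$-manifold [4, Theorem V.16.32].

**Theorem 3.** *For each $d\ge3$ there is a finite set of contours over which validity in all drawings in $\mathbb R^d$ is $\Pi^1_1$-complete.*

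*Proof.* By Lemma 9, it suffices to reduce from Theorem 2. A sequent $\Gamma\Rightarrow\Delta$ over $L=\{c_1,\dots,c_n\}$ holds in a drawing exactly if the formula $\varphi=\bigwedge\Gamma\to\bigvee\Delta$ does.

For a contour $c$, write $c^+=\overline c$, $c^-=\mathbb R^d\setminus c$ and $c^0=\partial c$. Take new contours $h_1,\dots,h_{d-2}$, and put $L_j=\{h_1,\dots,h_{d-2},c_j\}$. For each $j$, each nonempty $I\subseteq L_j$ and each $e\colon I\to\{+,-\}$, take a further contour $b_{I,e}$ and the condition
$$\bigcap_{c\in I}c^{e(c)}=b_{I,e}^{\,+}. \tag{3}$$
Let $Y=\bigcap_i h_i^0$ and $\pi=[\mathbb R^d\setminus Y]$. Let $\tau$ be the sequent whose antecedent consists of the formulas of the conditions (3), and whose succedent is $\varphi^\pi$. Its contours come from a finite set depending only on $d$. We show that $\tau$ fails in a drawing in $\mathbb R^d$ exactly if $\varphi$ fails in a plane drawing.

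Suppose that $\varphi$ fails at $x\in\mathbb R^2$. Replace each $c_j$ by $c_j\times(-1,1)^{d-2}$. Let $h_i$ be a box that agrees near $(x,0)$ with the half-space where coordinate $i+2$ is positive. For each $j$, a Schoenflies homeomorphism of the first two coordinates makes $c_j$ agree near this point with a coordinate half-space, the whole space or the empty set. Each intersection in (3) then agrees locally with a closed box, so we can choose the balls $b_{I,e}$. Near $(x,0)$, the set $Y$ is the original plane. By Lemma 2, $\tau$ fails.

Conversely, suppose that $\tau$ fails at $x$. Then $x\in Y$. We restrict all sets to an open neighbourhood $U$ of $x$ in which (3) holds. For disjoint $I,J\subseteq L_j$ and signs $e$ on $I$, put
$$X(I,e,J)=\bigcap_{c\in I}c^{e(c)}\cap\bigcap_{c\in J}c^0.$$

We claim that all local homology of this set vanishes at each of its points $y$ that lies on $c^0$ for some $c\in I$. We use induction on $|J|$. If $J=\emptyset$, then $y$ is not an interior point of the set. By (3), it is a boundary point of a closed ball, where local homology vanishes. If $c'\in J$, the set is the intersection of the two sets obtained by moving $c'$ into $I$, with either sign. Their union is obtained by deleting $c'$. The induction hypothesis applies to these three sets, and the Mayer-Vietoris sequence proves the claim.

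Now let $Y_J=\bigcap_{c\in J}c^0$, with $Y_\emptyset=U$. For $c\in L_j\setminus J$, apply the sequence to $Y_J\cap c^+$ and $Y_J\cap c^-$. By the claim, it yields sheaf isomorphisms $\mathcal H_p(Y_J)\cong\mathcal H_{p-1}(Y_{J\cup\{c\}})$ along $Y_{J\cup\{c\}}$. By induction, $Y_J$ is a homology $(d-|J|)$-manifold. Hence $Y$ is a surface, and each $Y\cap\partial c_j$ is a $1$-manifold that is closed in $Y$.

Suppose $x\in\partial c_j$. By the Schoenflies theorem, $Y$ has a chart around $x$ in which $Y\cap\partial c_j$ is a straight line. Each of the two open half-planes lies either in $c_j$ or outside $\overline{c_j}$. If both did the same, then $Y\cap c_j^+$ or $Y\cap c_j^-$ would be a neighbourhood of $x$ in $Y$, contrary to the claim. So near $x$, the set $Y\cap c_j$ agrees with a small half-disc. If $x\notin\partial c_j$, it agrees near $x$ with a small disc that contains $x$ or stays away from it.

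Choose all these Jordan domains within one chart of $Y$. They form a plane drawing, in which $\varphi$ fails by Lemma 2. ∎

*Remark 1.* Terms are the formulas of the basic modal language, with $\Box$ read as interior. Every intuitionistic formula is equivalent to a term, and a term $T$ denotes the whole space exactly if $[T]$ does. So Theorems 2 and 3 also hold for modal logic. For $d\ge2$, restricting the variables to tame open balls turns the logic of $\mathbb R^d$ from S4 into a $\Pi^1_1$-complete set.

## 8 Conclusion

We have compared the algebraic semantics of intuitionistic Euler-Venn diagrams with the semantics given by their drawings. Linker's calculus is complete for simply connected plane domains. For smooth curves it is incomplete, but validity stays in PSPACE. For Jordan curves no effective calculus is sound and complete, even over a fixed finite set of contours, and the same is true for tame balls in all higher dimensions.

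The bound on the contours has no classical counterpart. Over finitely many contours, there are only finitely many classically inequivalent diagrams. Intuitionistically, nested implications distinguish infinitely many kinds of limit points, and our reduction reads its input from them. In particular, it depends on compound diagrams, since a fixed set of contours admits only finitely many unitary ones.

Two questions remain. Our set $L$ is large, since it encodes a Turing machine, and we do not know the least number of contours that gives undecidability. The familiar case of three curves is open. Second, Theorem 1 gives a decision procedure for smooth drawings, but no diagrammatic rules. It would be interesting to find a natural extension of Linker's calculus that proves sequent (1) and is complete for these drawings.
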